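# CROSS-VALIDATED MIXTURES OF HISTOGRAMS IN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

(Mixtures of Histograms)

AMS subject classifications: Primary 62G07, Secondary 62G20, 11B57.

Key words and phrases: cross-validation, delta sequence estimators, Farey fractions, histograms, stacking.

## Summary

Cross-validation can be used to choose a weighted average of regular histograms with different numbers of bins. For a positive, nonconstant, twice continuously differentiable density on $[0,1]^d$, the best such mixture is shown to have mean integrated square error of exact order $n^{-3/(d+3)}$. This lies strictly between the histogram rate and the kernel rate. For weights with a fixed profile the constant is found, and the squared bias concentrates where a coordinate is rational.

Kullback-Leibler and Least Squares cross-validation both attain this rate when optimized over all mixtures of histograms with at most $n^{1-\varepsilon}$ bins, $0<\varepsilon<3/(d+3)$. Both are asymptotically optimal when $d\ge2$. When $d=1$ and the density has nonzero slope at an endpoint, both miss the smallest integrated square error by a constant factor.

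## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]^d$. Marron (1985) compared two cross-validation criteria for delta sequence estimators of $f$. He showed that either one chooses optimally from a list of algebraically many candidates.

The delta sequence estimators form a convex set, and both of his criteria lead to convex programs on it. So it is natural to optimize them over the convex hull of the list. How much is gained, and do the two criteria still work?

For two of Marron's three examples, mixing produces nothing very new. A mixture of kernel estimators is a kernel estimator, and mixing orthogonal series estimators gains at most a factor 2 (Remark 5.3). This paper treats the third example, the histogram. Here mixing changes the rate of convergence, for arithmetic reasons, and the optimality of cross-validation depends on the dimension.

Choosing weights by cross-validation is known as stacking; see Breiman (1996) and, for densities, Smyth and Wolpert (1999). The closest theory is that of Rigollet and Tsybakov (2007), who use sample splitting. Averages of shifted or random partitions were studied by Scott (1985) and by Arlot and Genuer (2014). Remarks 5.4 and 5.5 compare these with the present results.

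Sections 2 and 3 define the estimators and the selectors. Section 4 contains the theorems and section 5 some remarks. The proofs are in sections 6 to 9.

## 2. Mixtures of histograms

Partition the unit cube into $m^d$ half-open cubes, or bins, of side $1/m$. Let $\delta_m(x,y)=m^d$ if $x$ and $y$ lie in the same bin, and let it be 0 otherwise. The regular histogram is

$$\hat f_m(x)=n^{-1}\sum_{i=1}^n\delta_m(x,X_i).$$

The smoothing parameter will be a member of the set $\Lambda$ of finitely supported probability vectors $\lambda=(\lambda_1,\lambda_2,\dots)$. For quantities $g_m$ indexed by $m$ and a finitely supported real vector $v$, write $g_v=\sum_m v_mg_m$. Thus

$$\hat f_\lambda=\sum_m\lambda_m\hat f_m$$

is the delta sequence estimator based on $\delta_\lambda$. It is a probability density.

## 3. Smoothing parameter selectors

Let $\hat f_{\lambda,j-}$ be the estimator computed without $X_j$. Given weight functions $w$ and $u$, define

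$$LS(\lambda)=\int\hat f_\lambda^2w-2n^{-1}\sum_{j=1}^n\hat f_{\lambda,j-}(X_j)w(X_j),$$

$$KL(\lambda)=\prod_{j=1}^n\Big[\hat f_{\lambda,j-}(X_j)^{u(X_j)}\exp\Big(-\int\hat f_\lambda u\Big)\Big].$$

The first is the criterion of Rudemo (1982) and Bowman (1984). The second is the Kullback-Leibler criterion in the form used by Marron (1985). Both $LS$ and $-\log KL$ are convex in $\lambda$.

Fix $0<\varepsilon<3/(d+3)$ and put

$$\Lambda_n=\{\lambda\in\Lambda:\ \lambda_m=0\text{ whenever }m^d>n^{1-\varepsilon}\}.$$

Let $\hat\lambda_{LS}$ minimize $LS$, and let $\hat\lambda_{KL}$ maximize $KL$, over $\Lambda_n$.

## 4. Theorems

The following are assumed throughout.

(4.1) $f$ is positive, nonconstant and twice continuously differentiable on $[0,1]^d$.

(4.2) $w$ is positive and continuous on $[0,1]^d$.

(4.3) In statements about $KL$, $w=u/f$.

Write $\langle g,h\rangle=\int ghw$ and $\|g\|^2=\langle g,g\rangle$. The average, integrated and mean integrated square errors are

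$$d_A(\lambda)=n^{-1}\sum_j[\hat f_\lambda(X_j)-f(X_j)]^2\frac{w(X_j)}{f(X_j)},\qquad d_I(\lambda)=\|\hat f_\lambda-f\|^2,\qquad d_M(\lambda)=E\,d_I(\lambda).$$

The letters $C$ and $\kappa$ denote positive nonrandom constants, independent of $n$ and $\lambda$, whose values may change. Put

$$r_n=n^{-3/(d+3)}.$$

The best single histogram has $d_M$ of order $n^{-2/(d+2)}$. The first theorem gives the order for the best mixture.

**Theorem 1:** *For large $n$,*

$$\kappa r_n\le\inf_{\Lambda}d_M\le\inf_{\Lambda_n}d_M\le Cr_n .$$

For a single histogram the squared bias is governed by $\int|\nabla f|^2w$. For mixtures its place is taken by

$$\Theta=\sum_{i=1}^d\ \sum_{p/q\in[0,1]}{}^{\!\!\prime}\ \ q^{-3}\int_{\{x_i=p/q\}}(\partial_if)^2w .$$

The inner sum is over fractions in lowest terms, and the prime means that 0 and 1 receive weight $1/2$. The integral is $(d-1)$-dimensional, and for $d=1$ it is the value at $p/q$.

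**Theorem 2:** *Let $\gamma$ be a Riemann integrable probability density with compact support in $(0,\infty)$, and let $\lambda_m$ be proportional to $\gamma(m/N)$. Then as $N\to\infty$, uniformly in $n$,*

$$d_M(\lambda)\sim\frac{N^d}{n}\int K^2\int fw+\frac{\Gamma\,\Theta}{N^3},$$

*where*

$$K(z)=\int\gamma(s)s^d\prod_{i=1}^d(1-s|z_i|)_+\,ds,\qquad \Gamma=\frac1{2\pi^2}\int_0^\infty\Big(\sum_{j\ge1}\frac{\gamma(y/j)}{jy}\Big)^2dy .$$

The next theorem compares the criteria and the distances on all of $\Lambda_n$.

**Theorem 3:** *There are random variables $S$ and $T$, not depending on $\lambda$, such that almost surely, for large $n$ and uniformly over $\lambda\in\Lambda_n$,*

$$|d_I-d_M|+|LS-d_I-T|\le Cn^{-3/8}d_M^{1/2},\tag{4.4}$$

$$d_A=d_I+o(d_M),\tag{4.5}$$

$$-2n^{-1}\log KL=LS+S+o(d_M)+O(d_M^{5/4}).\tag{4.6}$$

In the rest of this section $\hat\lambda$ is either selector, and $\rho$ is any of $d_A$, $d_I$, $d_M$.

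**Corollary 1:** *In every dimension, almost surely, $\kappa r_n\le\rho(\hat\lambda)\le Cr_n$ for large $n$, and*

$$\|\hat f_{\hat\lambda_{KL}}-\hat f_{\hat\lambda_{LS}}\|^2=o(r_n).$$

**Corollary 2:** *If $d\ge2$, then $\rho(\hat\lambda)/\inf_{\Lambda_n}\rho\to1$ almost surely.*

When $d=1$, the bound in (4.4) has the same order as $d_M$ near the optimum. The last theorem shows that this reflects a real loss.

**Theorem 4:** *Let $d=1$, and suppose that $f'(0)\ne0$ or $f'(1)\ne0$. Then there is $\eta>0$ such that*

$$P\Big[d_I(\hat\lambda)\ge(1+\eta)\inf_{\Lambda_n}d_I\Big]\to1 .$$

*The same holds for $d_A$.*

## 5. Remarks

**5.1** Marron (1985, Remark 5.1) counts one source of error for $LS$ and three for $KL$, one of them shared. On the convex hull, the two that are special to $KL$ remain negligible near the optimum, in every dimension. The failure in Theorem 4 comes from the shared one. About $n^{1/4}$ weights are fitted to the data, and in one dimension this costs as much as the variance of a histogram with $n^{1/4}$ bins.

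**5.2** The loss in Theorem 4 is avoidable. Let $\tilde f$ be an estimator with $\|\tilde f-f\|^2=o_P(n^{-3/4})$, such as a boundary corrected kernel estimator. Let $\tilde\lambda$ minimize $\|\hat f_\lambda-\tilde f\|$ over $\Lambda_n$. The triangle inequality, Theorem 1 and (7.7) below give $d_I(\tilde\lambda)/\inf_{\Lambda_n}d_I\to1$ in probability.

**5.3** Consider a complete orthonormal series whose coefficients $\theta_k$ are estimated without bias and with variances $s_k^2$. A mixture of truncations multiplies the $k$th estimate by a nonincreasing factor $t_k\in[0,1]$. Its risk is

$$\sum_k[t_k^2s_k^2+(1-t_k)^2\theta_k^2]=2\int_0^1\Big[y\sum_{t_k>y}s_k^2+(1-y)\sum_{t_k\le y}\theta_k^2\Big]dy .$$

This is at least $2\int_0^1\min(y,1-y)\,dy=1/2$ times the risk of the best truncation. It is an ordered form of the familiar factor 2 between ideal selection and ideal shrinkage.

**5.4** The lower bound in Theorem 1 is not a boundary effect. Its proof needs only that $w\ge0$ be continuous, and positive at one point where $\nabla f\ne0$. When $w$ is supported in the interior, kernel estimators attain $n^{-4/(d+4)}$, and so do Scott's (1985) averages of many shifted histograms. Mixtures of regular histograms do not.

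Arlot and Genuer (2014) show that averaging $k$ independent random partitions divides the partition-dependent part of the squared bias by $k$. This suggests the order $N^{-3}$ in Theorem 2. The regular partitions are far from independent, however, as the form of $\Theta$ shows.

**5.5** Rigollet and Tsybakov (2007, Corollary 4.1) aggregate $k$ estimators by least squares on $n'$ held-out observations. Their risk exceeds that of the best mixture built from the other observations by at most $4\|f\|_\infty k/n'$. They do not evaluate the best mixture of histograms. For the list used here, with $\varepsilon$ small, their remainder can be made negligible when $d\ge3$, but it is of larger order than $r_n$ when $d\le2$.

**5.6** Three matters are left open: the exact constant in Theorem 1, the effect of negative weights, and the validity of Theorem 4 for $d_M$ or when both endpoint slopes vanish.

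## 6. Proof of Theorems 1 and 2

Let $P_mg(x)=\int\delta_m(x,y)g(y)\,dy$, and put

$$B_m=P_mf-f,\qquad Z_m=\hat f_m-P_mf,\qquad \tau_\lambda(t)=\sum_{m\ge t}\lambda_m .$$

Then $d_M=\|B_\lambda\|^2+E\|Z_\lambda\|^2$. By (4.1) and (4.2), $\|\cdot\|$ is equivalent to the norms of $L^2(dx)$ and $L^2(f\,dx)$.

Let $\psi(x)=x-\lfloor x\rfloor-\frac12$ and $H_m(x)=\psi(mx)/m$. By Taylor's theorem, uniformly on $[0,1)^d$,

$$B_m(x)=-\sum_{i=1}^d\partial_if(x)H_m(x_i)+O(m^{-2}),\qquad\|B_m\|_\infty\le C/m .\tag{6.1}$$

The series $\psi(x)=-\pi^{-1}\sum_jj^{-1}\sin2\pi jx$ converges boundedly off the integers. It gives the formula of Franel (1924),

$$\int_0^1H_mH_l=\frac{\gcd(m,l)^2}{12\,m^2l^2}.\tag{6.2}$$

**Lemma 1:** *Fix $0<a<b$. If the real vector $v$ is supported in $[aN,bN]$ and $|v_m|\le1/N$, then $\|B_v\|^2\le CN^{-3}$.*

*Proof.* One has $\sum_{m,l\le k}\gcd(m,l)^2\le\sum_{e\le k}e^2(k/e)^2\le k^3$. So (6.2) gives $\int H_v^2\le CN^{-3}$. Now use (6.1). ∎

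**Lemma 2:** *There is $\eta_0>0$ such that the following holds for large $t$. Let $g$ be a linear combination of indicators of bins with $m<t$. If $\frac12\le\beta\le1$ and $\|e\|_\infty\le\eta_0/t$, then $\|g-\beta f+e\|^2\ge\kappa t^{-3}$.*

*Proof.* After relabelling coordinates, there is a box $J\times Q$, with $J$ an interval, on which $|\partial_1f|\ge a>0$. Fix a rational $p/q$ interior to $J$ and let $h=1/(qt)$.

No fraction with denominator less than $t$ lies in $(p/q,\,p/q+h)$. So $g$ is constant on each segment $(p/q,\,p/q+h)\times\{x'\}$, $x'\in Q$. Under the uniform distribution on such a segment, $f$ has variance at least $a^2h^2/12$. Hence $g-\beta f$ has root mean square at least $ah/7$ there.

With $\eta_0=a/(14q)$, the function $g-\beta f+e$ has root mean square at least $ah/14$. Integrate over the segments. ∎

**Lemma 3:** *For $\lambda\in\Lambda$ and $t\ge1$,*

$$t^d\tau_\lambda(t)^2\le C(1+nE\|Z_\lambda\|^2),\tag{6.3}$$

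$$\sum_m\lambda_mm^{-2}\le C\|B_\lambda\|.\tag{6.4}$$

*Proof.* The function $\sum_{m\ge t}\lambda_m\delta_m(x,\cdot)$ has integral $\tau_\lambda(t)$ and vanishes outside a cube of side $2/t$. It lies between 0 and $\delta_\lambda(x,\cdot)$. By the Schwarz inequality,

$$n\operatorname{var}\hat f_\lambda(x)\ge(\min f)(t/2)^d\tau_\lambda(t)^2-(\max f)^2 .$$

This gives (6.3).

Since $P_m$ is an orthogonal projection in $L^2(dx)$,

$$-\int B_\lambda f=\sum_m\lambda_m\int B_m^2 .$$

The numbers $m^2\int B_m^2$ are positive, because $f$ is continuous and nonconstant. By (6.1) they converge to $\frac1{12}\int|\nabla f|^2>0$. This gives (6.4). ∎

*Proof of Theorem 1.* Let $N=\lceil n^{1/(d+3)}\rceil$, and let $\lambda^0$ be uniform on $N<m\le2N$. For large $n$ it belongs to $\Lambda_n$. Lemma 1 and the bound $E\|Z_m\|^2\le Cm^d/n$ give $d_M(\lambda^0)\le Cr_n$.

For any $\lambda\in\Lambda$ write

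$$B_\lambda=\sum_{m<N}\lambda_mP_mf-(1-\tau_\lambda(N))f+\sum_{m\ge N}\lambda_mB_m .$$

The last sum is bounded by $C\tau_\lambda(N)/N$. If $\tau_\lambda(N)$ is below a sufficiently small constant, Lemma 2 gives $\|B_\lambda\|^2\ge\kappa N^{-3}$. Otherwise (6.3) gives $E\|Z_\lambda\|^2\ge\kappa N^d/n$ for large $n$. ∎

In particular $nd_M\ge1$ for large $n$. So (6.3), summed over dyadic $t$ for the second bound, yields for $\lambda\in\Lambda_n$

$$\tau_\lambda(t)\le C(nd_M/t^d)^{1/2},\qquad \sigma(\lambda):=\sum_m\lambda_m(m^d/n)^{1/2}\le Cd_M^{1/2}\log n .\tag{6.5}$$

*Proof of Theorem 2.* For the variance, note that $x$ and $x+z/N$ share a bin of side $1/m$ exactly when $0\le\{mx_i\}+z_im/N<1$ for all $i$. Here braces denote the fractional part. If $1,x_1,\dots,x_d$ are rationally independent, Weyl's equidistribution theorem gives

$$N^{-d}\delta_\lambda(x,x+z/N)\to K(z).$$

The left side is bounded, and it vanishes for $z$ outside a fixed compact set. By dominated convergence,

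$$nE\|Z_\lambda\|^2=\iint\delta_\lambda(x,y)^2f(y)w(x)\,dy\,dx+O(1)\sim N^d\int K^2\int fw .$$

For the bias, consider the measure $\mu_N=N^3H_\lambda(x)^2dx$ on $\mathbb R/\mathbb Z$. Its mass near each rational will be found first, and then its total mass.

Put $\chi(t)=\int\gamma(s)\psi(st)s^{-1}ds$ and $G(y)=\sum_j\gamma(y/j)/(jy)$. The function $G$ vanishes near 0 and is $O(1/y)$, so its series converges in $L^2$. The Fourier series of $\psi$ gives

$$\chi(t)=-\pi^{-1}\int_0^\infty G(y)\sin(2\pi yt)\,dy$$

in the $L^2$ sense. By Plancherel's theorem, $\int_{\mathbb R}\chi^2=\Gamma$.

Fix a reduced fraction $p/q$, and split the sum defining $H_\lambda$ into residue classes modulo $q$. Each class gives a Riemann sum. Since $\sum_{j=1}^q\psi(x+j/q)=\psi(qx)$, it follows that

$$NH_\lambda(p/q+t/N)\to q^{-1}\chi(qt)$$

boundedly. Hence

$$\lim_{R\to\infty}\lim_{N\to\infty}\mu_N\big([p/q-R/N,\ p/q+R/N]\big)=q^{-3}\Gamma .\tag{6.6}$$

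As $\chi^2$ is even, half of this mass lies on each side of $p/q$. Summed over the rationals of $\mathbb R/\mathbb Z$, the masses (6.6) come to $\Gamma\zeta(2)/\zeta(3)$.

For the total mass, write $m=ie$ and $l=je$ in (6.2), with $i$ and $j$ coprime. Then

$$\mu_N(\mathbb R/\mathbb Z)=\frac{N^3}{12}\sum_{\gcd(i,j)=1}\ \sum_e\frac{\lambda_{ie}\lambda_{je}}{i^2j^2e^2}\ \longrightarrow\ L:=\frac1{12}\sum_{\gcd(i,j)=1}\frac1{i^2j^2}\int\frac{\gamma(is)\gamma(js)}{s^2}\,ds .$$

The limit may be taken term by term. Indeed the $(i,j)$ term vanishes unless $C^{-1}\le j/i\le C$, and it is then at most $Ci^{-3}$.

Now expand $G^2$, write the two indices as $ei$ and $ej$ with $i$ and $j$ coprime, and substitute $y=eijs$. This gives $\int G^2=12\zeta(3)L$, so that $L=\Gamma\zeta(2)/\zeta(3)$.

Thus the intervals in (6.6) account for all of the mass. It follows that $\mu_N$, regarded as a measure on $[0,1]$, converges weakly to the measure with mass $\Gamma q^{-3}$ at $p/q$, halved at the endpoints. Since the intervals shrink, the Schwarz inequality also gives $N^{3/2}\int|H_\lambda|\to0$.

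By (6.1), $B_\lambda(x)=-\sum_i\partial_if(x)H_\lambda(x_i)+O(N^{-2})$. In $\|B_\lambda\|^2$, the products involving two different coordinates are $O((\int|H_\lambda|)^2)=o(N^{-3})$. The squares give $N^3\|B_\lambda\|^2\to\Gamma\Theta$, and this limit is positive by (4.1). ∎

## 7. Proof of Theorem 3 and the Corollaries

Write $\nu_n(g)=n^{-1}\sum_jg(X_j)-\int gf$. The main step is the following lemma, which is proved in section 9.

**Lemma 4:** *Let $g_1,g_2,\dots$ be nonrandom functions with $\|g_m\|_\infty\le1/m$. With probability at least $1-2\exp(-n^{1/4})$,*

$$|\nu_n(g_\lambda)|\le C\big(n^{-3/8}\|g_\lambda\|+n^{-3/4}\big)\quad\text{for all }\lambda\in\Lambda .$$

*The constant does not depend on the functions $g_m$.*

The other terms can be bounded one or two histograms at a time. Write $U\preceq V$ to mean that almost surely, for large $n$, $|U|\le(\log n)^CV$. The bound is to hold simultaneously for all $m,l$ with $m^d,l^d\le n^{1-\varepsilon}$, and for all $\lambda\in\Lambda_n$.

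The inequalities of Bernstein and Hoeffding, with the Borel-Cantelli lemma, give

$$\|Z_m\|_\infty\preceq(m^d/n)^{1/2},\qquad\nu_n(B_mB_lw/f)\preceq\frac{n^{-1/2}}{ml},\qquad\sum_A|\nu_n(1_Aw/f)|\preceq n^{-\varepsilon/2}.\tag{7.1}$$

The last sum is over the cells of the common refinement of the $m$th and $l$th partitions. There are at most $2^dn^{1-\varepsilon}$ such cells, and each term is $\preceq(|A|/n)^{1/2}+1/n$.

Let $Z_{l,j-}=\hat f_{l,j-}-P_lf$ and

$$D_l(g)=n^{-1}\sum_jg(X_j)Z_{l,j-}(X_j)-\int gZ_lf .$$

Then

$$|D_l(w)|+|D_l(B_mw/f)|+\big|\langle Z_m,Z_l\rangle-E\langle Z_m,Z_l\rangle\big|\preceq l^{d/2}/n .\tag{7.2}$$

To see this, use the following consequence of the exponential inequality of Giné, Latała and Zinn (2000). Suppose $h$ is bounded and symmetric, with $Eh(x,X_1)=0$ and $Eh(x,X_1)^2\le s^2$ for all $x$. Then for $y\ge1$,

$$P\Big[\Big|\sum_{i\ne j}h(X_i,X_j)\Big|>C(ns+\|h\|_\infty)y^2\Big]\le Ce^{-y}.$$

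The quantity $n(n-1)D_l(g)$ is such a sum, with $h$ obtained from $g(x)\delta_l(x,x')$ by centering in both variables and symmetrizing. So is the off-diagonal part of $n^2\langle Z_m,Z_l\rangle$, starting from $\int\delta_m(z,x)\delta_l(z,x')w(z)\,dz$.

Each starting kernel is bounded by $Cl^d$, and the integral of its modulus in either variable is at most $C$. So one may take $s^2=Cl^d$ and $y=\log^2n$. The centered diagonal part of $\langle Z_m,Z_l\rangle$ is $\preceq l^dn^{-3/2}\le l^{d/2}/n$, by Hoeffding's inequality. This proves (7.2).

*Proof of (4.4).* Direct expansion, as in Marron (1985), gives

$$LS=d_I+T-2\ell_\lambda,\qquad\ell_m=\nu_n(B_mw)+D_m(w),\tag{7.3}$$

where $T=-\int f^2w-2\nu_n(fw)$. Also

$$d_I-d_M=2\sum_l\lambda_l\,\nu_n\big(P_l(B_\lambda w)\big)+\big(\|Z_\lambda\|^2-E\|Z_\lambda\|^2\big).\tag{7.4}$$

By (7.2) and (6.5), both $D_\lambda(w)$ and the last bracket of (7.4) are $\preceq n^{-1/2}\sigma(\lambda)\preceq(d_M/n)^{1/2}$.

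Apply Lemma 4 to a constant multiple of $g_m=B_mw$. Apply it also, for each $l\le n$, to a constant multiple of $g_m=P_l(B_mw)$. In each case $\|g_\lambda\|\le Cd_M^{1/2}$, and the total failure probability is summable in $n$. Finally, $n^{-3/4}\le Cn^{-3/8}d_M^{1/2}$ by Theorem 1. This proves (4.4), and it also shows that $d_I\le Cd_M$.

*Proof of (4.5).* Let $d_A'$ be $d_A$ with $\hat f_{\lambda,j-}(X_j)$ in place of $\hat f_\lambda(X_j)$. Since

$$\hat f_{m,j-}(X_j)-\hat f_m(X_j)=\frac{\hat f_m(X_j)-m^d}{n-1}$$

and $0\le\hat f_m\le m^d$, one has

$$|\hat f_{\lambda,j-}(X_j)-\hat f_\lambda(X_j)|\le2n^{-\varepsilon/2}\sigma(\lambda).\tag{7.5}$$

Now

$$d_A'-d_I=\nu_n(B_\lambda^2w/f)+2D_\lambda(B_\lambda w/f)+\nu_n(Z_\lambda^2w/f)+n^{-1}\sum_j\big[(Z_{\lambda,j-}^2-Z_\lambda^2)w/f\big](X_j).$$

The four terms are bounded as follows.

- By (7.1), Jensen's inequality and (6.4), the first is $\preceq n^{-1/2}(\sum\lambda_m/m)^2\le C(d_M/n)^{1/2}$.
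- By (7.2) and (6.5), the second is $\preceq(d_M/n)^{1/2}$.
- Since $Z_mZ_l$ is constant on each cell $A$ in (7.1), the third is $\preceq n^{-\varepsilon/2}\sigma(\lambda)^2$.
- By (7.1) and (7.5), the fourth is also $\preceq n^{-\varepsilon/2}\sigma(\lambda)^2$.

By (6.5) and Theorem 1, $d_A'=d_I+o(d_M)$. By (7.5), $d_A^{1/2}-(d_A')^{1/2}=o(d_M^{1/2})$. This proves (4.5).

*Proof of (4.6).* Let $\Delta_j=\hat f_{\lambda,j-}(X_j)/f(X_j)-1$. Since $\min f\le P_mf\le\max f$, (7.1) and (7.5) show that $1+\Delta_j$ is eventually bounded away from 0 and $\infty$. With (6.4), they also give

$$\max_j|\Delta_j|\le C\sum_m\lambda_m/m+o(1)\le Cd_M^{1/4}+o(1).$$

By (4.3), $n^{-1}\sum_ju(X_j)\Delta_j=\int(\hat f_\lambda-f)u+\ell_\lambda$. Hence, up to terms free of $\lambda$,

$$-2n^{-1}\log KL=-2\ell_\lambda+2n^{-1}\sum_ju(X_j)[\Delta_j-\log(1+\Delta_j)].$$

The last term equals $d_A'\,(1+O(\max_j|\Delta_j|))$. Comparison with (7.3) gives (4.6). ∎

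*Proof of the Corollaries.* The first claim is that, for a constant $A$ and either selector, almost surely for large $n$,

$$d_M(\hat\lambda)\le Ar_n .\tag{7.6}$$

Let $F$ be $LS-T$ or $-2n^{-1}\log KL-S-T$, as appropriate. On the set $\{d_M\le Ar_n\}$, Theorem 3 gives

$$|F-d_M|\le C(r_nd_M)^{1/2}+o(r_n),$$

with $C$ independent of $A$. Take $A$ large. If (7.6) fails, some point $\lambda'$ on the segment from $\lambda^0$ to $\hat\lambda$ has $d_M(\lambda')=Ar_n$. By convexity $F(\lambda')\le F(\lambda^0)$. Hence $A-CA^{1/2}\le C$, which is false for large $A$. This proves (7.6).

The second claim is that almost surely, for large $n$,

$$\kappa d_M\le d_I\le Cd_M\quad\text{on }\Lambda_n .\tag{7.7}$$

Only the lower bound remains to be shown. By (4.4) it holds when $d_M\ge A'n^{-3/4}$, for a large constant $A'$. By Theorem 1, this covers every $\lambda$ when $d\ge2$.

So let $d=1$ and $d_M<A'n^{-3/4}$, and put $t=bn^{1/4}$. By (6.5), $\tau_\lambda(t)\le C(A'/b)^{1/2}$. By (7.1) and (6.5), $\sum_m\lambda_m\|Z_m\|_\infty\preceq n^{-3/8}$. So for $b$ large, Lemma 2 applies with

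$$g=\sum_{m<t}\lambda_m\hat f_m,\qquad\beta=1-\tau_\lambda(t),\qquad e=\sum_{m\ge t}\lambda_m(B_m+Z_m).$$

It gives $d_I\ge\kappa n^{-3/4}$, and (7.7) follows.

The first part of Corollary 1 follows from Theorem 1, (7.6), (7.7) and (4.5). For the second part, note that $LS$ is $\|\hat f_\lambda\|^2$ plus a linear function of $\lambda$, and that $\Lambda_n$ is convex. Therefore

$$\|\hat f_{\hat\lambda_{KL}}-\hat f_{\hat\lambda_{LS}}\|^2\le LS(\hat\lambda_{KL})-LS(\hat\lambda_{LS})=o(r_n),\tag{7.8}$$

by (4.6) and (7.6).

When $d\ge2$, Theorem 1 shows that the right side of (4.4) is $o(d_M)$ uniformly. So $(LS-T)/\rho\to1$ uniformly on $\Lambda_n$. Together with (7.8), this proves Corollary 2. ∎

## 8. Proof of Theorem 4

By (7.7), (7.8) and (4.5), it is enough to treat $\hat\lambda=\hat\lambda_{LS}$ and $d_I$. Put $N=n^{1/4}$, so that $r_n=N^{-3}$. The idea is that $\hat\lambda$ must spread its mass over many histograms. It can then be perturbed in a direction along which $LS$ is stationary and $d_I$ is not.

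*Step 1: the weights are spread out.* For every $\lambda\in\Lambda$,

$$\sum_m\lambda_m^2m^{-2}\le C\|B_\lambda\|^2 .\tag{8.1}$$

The proof uses Wiener's device for series with nonnegative coefficients. Choose $s\in(0,\frac12)$ so that $f'$ has no zero on $[0,s]$, or no zero on $[1-s,1]$. The function $H_\lambda^2$ is periodic and almost everywhere even. So (6.1) and (6.4) give

$$\int_{-s}^sH_\lambda^2\le C\|B_\lambda\|^2 .$$

Now $H_\lambda(x)=-\pi^{-1}\sum_k\alpha_k\sin2\pi kx$, where

$$\alpha_k=k^{-1}\sum_{m\mid k}\lambda_m\ge\lambda_k/k .$$

Let $\phi(x)=(1-|x|/s)_+$ and $\phi_k=\int\phi(x)\cos2\pi kx\,dx$. Then $\phi_0=s$, and $0\le\phi_k\le Ck^{-2}$ for $k\ne0$. Since $(k+l)^2\ge4kl$,

$$2\pi^2\int\phi H_\lambda^2=\sum_{k,l}\alpha_k\alpha_l(\phi_{k-l}-\phi_{k+l})\ge s\sum_k\alpha_k^2-C\Big(\sum_k\alpha_k/k\Big)^2 .$$

But $\sum_k\alpha_k/k=\zeta(2)\sum_m\lambda_mm^{-2}$. So (6.4) gives (8.1).

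By (7.6) and (6.5), there is a constant $b\ge1$ with $\tau_{\hat\lambda}(bN)\le\frac12$. So the indices $m<bN$ with $\hat\lambda_m\ge1/(4bN)$ carry mass at least $\frac14$. By (8.1) and (7.6),

$$\sum_{m<bN}\hat\lambda_m^2\le C/N .$$

By the Schwarz inequality there are at least $2aN$ such indices, for a constant $a>0$. Let $W$ be the set of integers in $[aN,bN]$. Then almost surely, for large $n$, the set

$$V=\{m\in W:\ \hat\lambda_m\ge1/(4bN)\}$$

has at least $aN$ elements.

*Step 2: the errors $\ell_m$ are spread out.* For $m\in W$ let

$$\xi_m=\nu_n(B_mw)/r_n=n^{1/2}\nu_n(NB_mw).$$

By (7.2), $\ell_m/r_n=\xi_m+o(1)$ uniformly on $W$.

The functions $NB_mw$ are uniformly bounded. Their means equal $N\int B_m\,(wf-P_m(wf))$, which tends to 0. So by (6.1), uniformly on $W^2$,

$$\operatorname{cov}(\xi_m,\xi_l)=\frac{N^2}{ml}\int_0^1\psi(mx)\psi(lx)g(x)\,dx+o(1),\qquad g=f'^2w^2f .$$

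In particular, the variances are bounded away from 0 and $\infty$.

Replace $\psi$ and $g$ by their Fourier partial sums of degree $J$. This changes the integral by an amount that tends to 0 as $J\to\infty$, uniformly in $m$ and $l$. The new integral vanishes unless $|im+jl|\le J$ for some $0<|i|,|j|\le J$. For fixed $J$, that happens for only $O(N)$ pairs. Hence the average of $|\operatorname{cov}(\xi_m,\xi_l)|$ over $W^2$ tends to 0.

Let $Q$ be a fixed interval or the complement of one. By the bivariate central limit theorem, applied along subsequences, the covariance of $1_Q(\xi_m)$ and $1_Q(\xi_l)$ tends to 0 whenever that of $\xi_m$ and $\xi_l$ does. So the variance of

$$N^{-1}\#\{m\in W:\ \xi_m\in Q\}$$

tends to 0. Its mean is at most $C|Q|+o(1)$ when $Q$ is an interval, and at most $CR^{-2}$ when $Q=\{|x|>R\}$.

Any interval of length $\beta$ lies either in $\{|x|>R\}$ or in one of finitely many fixed intervals of length $2\beta$. Take $R$ large and $\beta$ small. Then, with probability tending to one, no interval of length $\beta$ contains more than $aN/4$ of the $\xi_m$.

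*Step 3: a direction of improvement.* Work on the events of Steps 1 and 2. Let $V_+$ consist of the $\lfloor aN/4\rfloor$ members of $V$ with the largest $\xi_m$, and let $V_-$ consist of equally many with the smallest. At least $aN/2$ members of $V$ remain between them. So $\min_{V_+}\xi_m-\max_{V_-}\xi_m>\beta$. Put

$$v=\frac{1_{V_+}-1_{V_-}}{4bN}.$$

Then $\hat\lambda+tv\in\Lambda_n$ for $|t|\le1$, and $\ell_v\ge\kappa r_n$.

Since $\sum v_m=0$, one has $\hat f_v=B_v+Z_v$. By (7.2), $\|Z_m\|^2\le Cr_n$ for $m\in W$. With Lemma 1, this gives $\|\hat f_v\|^2\le Cr_n$.

The derivative of $LS(\hat\lambda+tv)$ vanishes at $t=0$. So by (7.3), for $0\le t\le1$,

$$d_I(\hat\lambda-tv)=d_I(\hat\lambda)-2t\ell_v+t^2\|\hat f_v\|^2\le d_I(\hat\lambda)-(2\kappa t-Ct^2)r_n .$$

A small fixed $t>0$ gives $d_I(\hat\lambda)-\inf_{\Lambda_n}d_I\ge\kappa r_n$. Since $\inf_{\Lambda_n}d_I\le Cr_n$, the theorem follows. ∎

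## 9. Proof of Lemma 4

The argument is a form of Maurey's random approximation (Pisier (1981)). Bellec (2019) uses that method in a similar way for localized Gaussian widths. The exponents correspond to the entropy bound of Ball and Pajor (1990) for convex hulls.

Let $k=\lceil n^{1/4}\rceil$. For a finitely supported sequence $z$ of nonnegative integers, put

$$G_z=k^{-2}\sum_mz_m\,m\,g_m,\qquad x(z)=3k+\sum_mx_m(z_m),$$

where

$$x_m(j)=2\log(1+j)\quad(m\le k),\qquad x_m(j)=2j\log(2m/k)\quad(m>k).$$

Then

$$\sum_ze^{-x(z)}=e^{-3k}\zeta(2)^k\prod_{m>k}\Big(1-\frac{k^2}{4m^2}\Big)^{-1}\le e^{-3k}e^ke^{k/2}\le e^{-k}.$$

Also $\|G_z\|_\infty\le k^{-2}\sum z_m$. By Bernstein's inequality, with probability at least $1-2e^{-k}$, every $z$ satisfies

$$|\nu_n(G_z)|\le C\|G_z\|\Big(\frac{x(z)}n\Big)^{1/2}+C\,\frac{x(z)}{nk^2}\sum_mz_m .\tag{9.1}$$

Fix a sample for which (9.1) holds, and fix $\lambda\in\Lambda$. Let $y_m=k^2\lambda_m/m$. Choose the $z_m$ independently from $\{\lfloor y_m\rfloor,\lceil y_m\rceil\}$, with means $y_m$. Write $E'$ for expectation over this choice.

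Then $E'G_z=g_\lambda$. Since $\operatorname{var}z_m\le\min(1,y_m)$ and $\sum_{m>k}y_m\le k$,

$$E'\|G_z\|^2\le\|g_\lambda\|^2+Ck^{-4}\sum_m\min(1,y_m)\le\|g_\lambda\|^2+Ck^{-3}.$$

Next,

$$\sum_{m\le k}\log(1+y_m)\le\sum_{m\le k}\big[\log(k/m)+k\lambda_m\big]\le2k,\qquad\sum_{m>k}y_m\log(2m/k)\le k .$$

So Jensen's inequality gives $E'x(z)\le9k$.

By independence, and since $z_m-y_m\le1$ and $x_m\ge0$,

$$E'[z_mx(z)]\le y_mE'x(z)+E'x_m(z_m).$$

Summing over $m$, and using $\sum y_m\le k^2$, gives

$$E'\Big[x(z)\sum_mz_m\Big]\le9k(k^2+1).$$

Now apply $E'$ to (9.1) and use the Schwarz inequality:

$$|\nu_n(g_\lambda)|\le E'|\nu_n(G_z)|\le C\big(\|g_\lambda\|+k^{-3/2}\big)(k/n)^{1/2}+Ck/n .$$

With $k=\lceil n^{1/4}\rceil$, this is the assertion of Lemma 4. ∎
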